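# Exponential Inequalities, with Constants, for Quantum U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove exponential inequalities for U-statistics whose kernels are bounded, noncommuting operators, measured in an arbitrary product state. For degenerate kernels of order two, the Giné–Latała–Zinn inequality holds in every dimension, with the exact Gaussian term and with constants 5, 9 and 4 in front of the other terms. We give a version with explicit constants for every order and, in finite local dimension, an extension of Adamczak's inequality. The method also yields Bernstein and Berry–Esseen inequalities with the true variance for few-body Hamiltonians with bounded interaction per site. As an application, we determine up to a constant the worst-case number of copies needed to certify a $q$-dimensional state at distance $\varepsilon\le 1/3$ with error probability $e^{-u}$, for $1\le u\le q/\varepsilon^2$.

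## 1. Introduction

With probability $1-O(e^{-u})$, a bounded degenerate U-statistic of order two is at most a constant times
$$C\sqrt u+Du+Bu^{3/2}+Au^2,$$
where $C^2$ is its variance and $D,B,A$ are three other norms of the kernel. This is the inequality of Giné, Latała and Zinn [11]. Houdré and Reynaud-Bouret [14] proved it with the explicit constants needed in statistics. They noted that their argument stops at order two, for want of a Talagrand inequality for suprema of U-statistics. Adamczak [1], building on Latała's theorem on Gaussian chaos [18], later treated every order with unspecified constants.

U-statistics are also basic estimators when the observations are quantum systems. The kernels are then operators, and those attached to overlapping groups of observations need not commute. Guţă and Butucea [13] developed their limit theory. The optimal state certification tests of Bădescu, O'Donnell and Wright [5] are U-statistics of order two, analyzed by Chebyshev's inequality.

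In physics the same object is a few-body Hamiltonian $H$ on $n$ sites, measured in a product state. Its concentration has been studied by several methods [3, 4, 10, 16, 17, 24]. When the interaction per site is at most $L$, the resulting bounds have the form $\exp(-cx^2/(nL^2))$. They are of Hoeffding type and do not see the variance, which can be much smaller than $nL^2$. We know of no earlier inequality of Giné–Latała–Zinn type in this setting, and of no Bernstein inequality with the true variance for general few-body Hamiltonians. The matrix-valued U-statistics of [20] are different objects, since their observations are classical.

The classical proofs do not carry over. One cannot condition on a quantum observation, and even the union bound fails. For example, in the state $(1,0)$ of $\mathbb C^2$ the observable $\operatorname{diag}(0,x)$ vanishes almost surely. After adding the flip matrix, which has norm one, it exceeds $x$ with probability of order $x^{-2}$ as $x\to\infty$.

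We show that the inequalities themselves survive.

- Theorems 3.1 and 3.2 treat bounded degenerate kernels of order two and of any order. They are dimension free, have explicit constants, and begin with the term $C\sqrt{2u}$ of the central limit theorem. For commuting kernels, the first improves every constant in the main theorem of [14].
- Theorem 3.5 extends the bounded-kernel inequality of [1] to local dimension $q<\infty$. It contains new terms, which depend logarithmically on $q$ and cannot all be omitted.
- Theorem 4.1 gives Bernstein and Berry–Esseen inequalities with the true variance for few-body Hamiltonians in product states. It assumes no geometry and no degeneracy.
- Theorem 5.1 replaces the factor $u$ obtained by repeating the test of [5] with the optimal factor $\sqrt u$, when $u\le\min(q^2,q/\varepsilon^2)$.

The proofs count the sites on which a vector differs from the reference state. A moment of order $2p$ only sees vectors with $O(p)$ such sites, and on these vectors each term of the inequality bounds an operator norm. Neither martingales nor Talagrand's inequality are needed.

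Several ingredients have a history. Counting excited sites is familiar in many-body theory; see for instance [16]. Lemma 3.3 is a number operator estimate in the style of Glimm and Jaffe [12]. Identity (3.6) is known from the study of Bombieri's norm [6]. Lemma 3.6 uses Berezin's contravariant symbols [7], and Lemma 4.3 is a standard cluster expansion [15, 17, 24].

## 2. Background

Let $\mathcal K_1,\dots,\mathcal K_n$ be separable complex Hilbert spaces with unit vectors $\Omega_i\in\mathcal K_i$. The indices are called sites. Put $\Omega=\bigotimes_i\Omega_i$ and $\mathcal K_I=\bigotimes_{i\in I}\mathcal K_i$. An operator on $\mathcal K_I$ is extended by the identity on the other sites. A vector of $\mathcal K_I$ is extended by the $\Omega_i$, $i\notin I$. For a bounded self-adjoint $H$, we write
$$\mathbb EH=\langle\Omega,H\Omega\rangle,\qquad \mathbb P(H\in F)=\langle\Omega,\mathbf 1_F(H)\Omega\rangle .$$

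This setting covers all product states. For a density operator $\rho_i$, take the Hilbert–Schmidt operators as $\mathcal K_i$, put $\Omega_i=\rho_i^{1/2}$, and let observables act by left multiplication. For a classical variable with law $\mu_i$, take $\mathcal K_i=L^2(\mu_i)$ and $\Omega_i=1$.

A *quantum U-statistic of order at most $d$* is a sum
$$H=\sum_{|I|\le d}h_I,\tag{2.1}$$
where each $h_I$ is a bounded self-adjoint operator on $\mathcal K_I$.

Let $P_i$ be the projection onto $\Omega_i$, and put $Q_i=1-P_i$, $P_I=\prod_{i\in I}P_i$ and $Q_I=\prod_{i\in I}Q_i$. The partial expectation $\mathbb E_ih$ is the operator on the other sites defined by $P_ihP_i=(\mathbb E_ih)P_i$. We put $\mathbb E_I=\prod_{i\in I}\mathbb E_i$. The $\mathbb E_i$ are commuting idempotent contractions, so Hoeffding's decomposition holds as usual. It writes $H-\mathbb EH$ as a sum of degenerate U-statistics of orders $1,\dots,d$. Here *degenerate of order $d$* means
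$$U=\sum_{|I|=d}g_I,\qquad \mathbb E_ig_I=0\quad\text{for all } i\in I.\tag{2.2}$$

Every vector has an orthogonal decomposition $\Phi=\sum_S\Phi_S$, where $\Phi_S=Q_SP_{S^c}\Phi$. We say that the sites of $S$ are *excited* in $\Phi_S$, and that $\Phi_S$ has *level* $|S|$. The level is the eigenvalue of $\mathcal N=\sum_iQ_i$. Let $\Pi_k$ be the projection onto the levels at most $k$, and define the seminorm
$$\|X\|_{(k)}=\|\Pi_kX\Pi_k\|.$$

The letter $K$ denotes a universal constant, and $K_d$ one depending only on $d$. Both may change from line to line.

**Lemma 2.1.** *Let $H$ be as in (2.1), with $\mathbb EH=0$, and let $u\ge1$.*

*(i) We have $\mathbb P\big(|H|>e\|H\|_{(d\lfloor u\rfloor)}\big)\le e^{-u}$. Moreover, $|\mathbb EH^{r+2}|\le\mathbb E(H^2)\,\|H\|_{(dr)}^r$ for every integer $r\ge1$.*

*(ii) Put $\Theta_0=\Pi_0$ and $\Theta_j=\Pi_{dj}-\Pi_{d(j-1)}$. Suppose that, for $1\le j\le u$,*
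$$\|\Theta_jH\Theta_j\|\le\alpha\sqrt{j/u},\qquad\|\Theta_jH\Theta_{j-1}\|\le\beta\sqrt{j/u}.$$
*Then $\mathbb P(|H|>\sqrt2\,\beta+\sqrt e\,\alpha)\le2e^{-u}$.*

*Proof.* The operator $H$ changes the level by at most $d$, so $\Theta_jH\Theta_l=0$ when $|j-l|>1$. Insert $1=\sum_j\Theta_j$ between the factors of $\langle\Omega,H^m\Omega\rangle$. This gives a sum over paths of length $m$ from $0$ to $0$, with steps $0,\pm1$. Such a path never exceeds $\lfloor m/2\rfloor$.

Let $p=\lfloor u\rfloor$. It follows that $\mathbb EH^{2p}\le\|H\|_{(dp)}^{2p}$. Since $2p\ge u$, Markov's inequality gives the first claim of (i). For the second claim, $\lfloor(r+2)/2\rfloor\le r$, and hence
$$\mathbb EH^{r+2}=\langle H\Omega,(\Pi_{dr}H\Pi_{dr})^rH\Omega\rangle .$$

For (ii), let $\gamma$ be a standard normal variable. In the orthonormal Hermite basis, multiplication by $a+b\gamma$ is tridiagonal, with diagonal entries $a$ and off-diagonal entries $b\sqrt j$. Comparing the two expansions path by path, we get
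$$\mathbb EH^{2p}\le\mathbb E\big(\alpha\sqrt{p/u}+\beta\gamma/\sqrt u\big)^{2p}.$$
Stirling's formula gives $\mathbb E\gamma^{2p}\le\sqrt2\,(2p/e)^p$. By Minkowski's and Markov's inequalities, the probability in (ii) is therefore at most $\sqrt2\,(p/(eu))^p$. The function $e^u(p/(eu))^p$ increases on $[p,p+1]$, and its value at $p+1$ is at most $e/2$. Finally, $e/\sqrt2<2$. □

Part (i) replaces the missing union bound. Tail estimates for noncommuting summands cannot be added, but estimates of $\|\cdot\|_{(k)}$ can.

## 3. Exponential Inequalities

In this section $U$ is as in (2.2). The vectors $g_I\Omega$ are orthogonal, so the variance of $U$ is
$$C^2=\mathbb EU^2=\sum_I\mathbb Eg_I^2 .$$

**Theorem 3.1.** *Let $U=\sum_{i<j}g_{ij}$ be degenerate of order two, and put $g_{ji}=g_{ij}$. For every $u>0$,*
$$\mathbb P\Big(|U|>C\sqrt{2u}+5Du+9Bu^{3/2}+4Au^2\Big)\le2e^{-u}.\tag{3.1}$$
*Here*
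$$A=\max_{i\neq j}\|g_{ij}\|,\qquad B^2=\max_i\Big\|\sum_{j\ne i}\mathbb E_jg_{ij}^2\Big\|,$$
$$D=\sup\ \max\Big\{\Big|\sum_{i\ne j}\langle x_i\otimes y_j,g_{ij}\Omega\rangle\Big|,\ \Big|\sum_{i\ne j}\langle x_i,g_{ij}y_j\rangle\Big|\Big\},$$
*and the supremum is over $x_i,y_i\in\mathcal K_i$ with $\sum\|x_i\|^2\le1$ and $\sum\|y_i\|^2\le1$.*

For classical kernels the two expressions in $D$ have the same supremum. The parameters of [14] use triangular sums, and our $B$ and $D$ are at most $\sqrt2$ and $2$ times theirs. After this conversion, every coefficient of (3.1) is smaller than its counterpart in [14, Theorem 3.4]. By the classical examples of [11], all four terms are needed, up to logarithmic factors.

We now define the parameters for general $d$. For nonnegative integers with $s+t+m=d$, put
$$\Lambda_{s,t,m}=\max_{|J|=m}\ \sup\Big|\sum_{|S|=s,\,|T|=t}\langle x_S,g_{S\cup T\cup J}\,y_T\rangle\Big|,\tag{3.2}$$
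where $x_S\in\mathcal K_{S\cup J}$ and $y_T\in\mathcal K_{T\cup J}$. For $1\le r<d$, put
$$D_r=\sup\Big|\sum_{|S|=r,\,|T|=d-r}\langle x_S\otimes y_T,g_{S\cup T}\Omega\rangle\Big|,\tag{3.3}$$
where $x_S\in\mathcal K_S$ and $y_T\in\mathcal K_T$. In both sums the sets are pairwise disjoint, and both suprema are subject to $\sum\|x_S\|^2\le1$ and $\sum\|y_T\|^2\le1$. Each parameter is thus the norm of one linear operator. Note that $\Lambda_{s,t,m}=\Lambda_{t,s,m}$ and
$$\Lambda_{s,0,m}^2=\max_{|J|=m}\Big\|\sum_S\mathbb E_Sg_{S\cup J}^2\Big\|.$$

**Theorem 3.2.** *Let $U$ be degenerate of order $d$, and let $u>0$. Put*
$$v(u)=uC^2+\sum_{r=1}^{d-1}\frac{d^ru^{r+1}}{(r+1)!}D_r^2,\qquad w(u)=\sum_{\substack{s+t+m=d\\ s,t<d}}\frac{(du)^{(d+m)/2}}{m!\sqrt{s!\,t!}}\Lambda_{s,t,m}.$$
*Then*
$$\mathbb P\big(|U|>\sqrt{2v(u)}+2.4\,w(u)\big)\le2e^{-u}.\tag{3.4}$$

To prepare the proofs, we split $U$ according to its action on the excited sites. For $i\in I$, degeneracy gives $g_I=Q_ig_IP_i+P_ig_IQ_i+Q_ig_IQ_i$. Using this at every site of $I$, we obtain
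$$U=\sum_{s+t+m=d}W_{s,t,m},\qquad W_{s,t,m}=\sum_{S,T,J}Q_{S\cup J}P_T\;g_{S\cup T\cup J}\;Q_{T\cup J}P_S,\tag{3.5}$$
where $S,T,J$ are disjoint sets of sizes $s,t,m$. The operator $W_{s,t,m}$ changes the level by exactly $s-t$, and its adjoint is $W_{t,s,m}$.

**Lemma 3.3.** *For every integer $k\ge1$,*
$$\|W_{s,t,m}\|_{(k)}\le\frac{k^{(d+m)/2}}{m!\sqrt{s!\,t!}}\,\Lambda_{s,t,m}.$$

*Proof.* Since the change of level is fixed, it suffices to consider unit vectors $\Psi$ and $\Phi$ of levels $r+m+s\le k$ and $r+m+t\le k$. For these,
$$\langle\Psi,W_{s,t,m}\Phi\rangle=\sum_{R,J}\sum_{S,T}\langle\Psi_{R\cup J\cup S},\,g_{S\cup T\cup J}\,\Phi_{R\cup J\cup T}\rangle,$$
where the four sets are disjoint and $|R|=r$. The kernel does not act on $\mathcal K_R$. Expand in an orthonormal basis of that space and use (3.2). The inner sum is then at most
$$\Lambda_{s,t,m}\Big(\sum_S\|\Psi_{R\cup J\cup S}\|^2\Big)^{1/2}\Big(\sum_T\|\Phi_{R\cup J\cup T}\|^2\Big)^{1/2}$$
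in absolute value. Now apply the Cauchy–Schwarz inequality in $(R,J)$. A given set can be written as $R\cup J\cup S$ in at most $k^{m+s}/(m!\,s!)$ ways, and similarly with $T$. □

For $s=d$ this lemma puts $k^{d/2}$ in front of $C$. The next one reduces this factor to the Gaussian order.

**Lemma 3.4.** *For every integer $j\ge1$, $\|W_{d,0,0}\|_{(dj)}^2\le v(j)$.*

*Proof.* Let $\mathcal F_k$ be the space of symmetric $k$-tensors over $\bigoplus_iQ_i\mathcal K_i$, and let $\operatorname{Sym}$ be the orthogonal projection onto symmetric tensors. For $x\in\mathcal F_k$ and $y\in\mathcal F_l$, put
$$x\cdot y=\binom{k+l}{k}^{1/2}\operatorname{Sym}(x\otimes y).$$
The map $V\Phi=\sqrt{k!}\sum_S\operatorname{Sym}\Phi_S$ embeds level $k$ isometrically into $\mathcal F_k$. Its range consists of the tensors in which no site is repeated. If $S$ and $T$ are disjoint, then $V\Psi_S\cdot V\Phi_T=V(\Psi_S\otimes\Phi_T)$. Otherwise this product is orthogonal to the range of $V$.

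Put $f=VU\Omega\in\mathcal F_d$. The preceding remarks give
$$\|f\|=C,\qquad W_{d,0,0}\Phi=V^*(f\cdot V\Phi),\qquad|\langle x\cdot y,f\rangle|\le D_r\|x\|\|y\|$$
for $x\in\mathcal F_r$ and $y\in\mathcal F_{d-r}$. The last bound says that $f$, viewed as a matrix with $r$ indices on one side and $d-r$ on the other, has norm at most $\binom dr^{-1/2}D_r$.

Let $\gamma_k$ be the norm of $y\mapsto f\cdot y$ on $\mathcal F_k$, with $\gamma_k=0$ for $k<0$. Write $\bar f\otimes_ry$ for the contraction of $r$ indices of $\bar f$ with $r$ indices of $y$. Then
$$\|f\cdot y\|^2=\sum_{r=0}^d\binom dr\binom kr\|\bar f\otimes_ry\|^2.\tag{3.6}$$
To see this, consider the permutations of $d+k$ places that move exactly $r$ of the first $d$ places into the last $k$. Their proportion is $\binom dr\binom kr/\binom{k+d}d$, and each such $\pi$ satisfies $\langle f\otimes y,\pi(f\otimes y)\rangle=\|\bar f\otimes_ry\|^2$.

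The term $r=0$ in (3.6) is $C^2\|y\|^2$. The term $r=d$ is the squared norm of the image of $y$ under the adjoint of multiplication by $f$, so it is at most $\gamma_{k-d}^2\|y\|^2$. Hence
$$\gamma_k^2\le\gamma_{k-d}^2+C^2+\sum_{r=1}^{d-1}\binom krD_r^2 .$$
Only levels $k\le d(j-1)$ contribute to $\|W_{d,0,0}\|_{(dj)}$. For these the recursion ends after at most $j$ steps. It remains to use $\sum_{l<j}\binom{dl}r\le d^rj^{r+1}/(r+1)!$. □

*Proof.* **[Theorems 3.2 and 3.1]** For $u<1$, Chebyshev's inequality suffices, because $\min(1,1/(2u))\le2e^{-u}$.

Let $u\ge1$. Only the terms of (3.5) with $s>t$ contribute to $\Theta_jU\Theta_{j-1}$. The terms with $s=d$ or $t=d$ do not contribute to $\Theta_jU\Theta_j$. The two lemmas give
$$\|\Theta_jU\Theta_{j-1}\|\le\sqrt{v(j)}+w(j)/2,\qquad\|\Theta_jU\Theta_j\|\le w(j).$$
Both $v(j)/j$ and $w(j)/\sqrt j$ are nondecreasing. So Lemma 2.1(ii) applies with $\beta=\sqrt{v(u)}+w(u)/2$ and $\alpha=w(u)$. Since $1/\sqrt2+\sqrt e<2.4$, this proves (3.4).

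For $d=2$ we have $D=\max(D_1,\Lambda_{1,1,0})$, $B=\Lambda_{1,0,1}$ and $A=\Lambda_{0,0,2}$. The range of $\Theta_j$ consists of two levels. On it, $W_{1,0,1}+W_{0,1,1}$ compresses to an off-diagonal $2\times2$ block matrix, whose norm is that of one block. We may therefore take
$$\beta=C\sqrt u+Du+(2u)^{3/2}B,\qquad\alpha=2Du+(2u)^{3/2}B+2Au^2.$$
Finally, $\sqrt2+2\sqrt e<5$, $4+\sqrt{8e}<9$ and $2\sqrt e<4$. □

For $d\ge3$, the partition norms of [1] can be much smaller than the operator norms in Theorem 3.2. We now give their quantum form.

Say that the *local dimension is $q$* if each site carries a classical variable $\omega_i$ with law $\mu_i$, together with a $q$-dimensional system in a state $\rho_i(\omega_i)$. Thus $\mathcal K_i=L^2(\mu_i;\mathbb C^{q\times q})$, $\Omega_i=\rho_i^{1/2}$, and $g_I$ is left multiplication by a bounded matrix-valued function of $\omega_I$. The classical case is $q=1$.

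Choose an orthonormal basis $(e_{i,a})_a$ of each $Q_i\mathcal K_i$. To an index $\nu=(i,a,\pm)$ attach the partial matrix element at site $i$ given by
$$\varphi_{i,a,+}(X)=\langle e_{i,a},X\Omega_i\rangle,\qquad\varphi_{i,a,-}(X)=\langle\Omega_i,Xe_{i,a}\rangle .$$
Fix a set $J$ of size $m$ and a value of $\omega_J$, and let $\ell=d-m$. For indices $\nu_1,\dots,\nu_\ell$ at distinct sites $i_1,\dots,i_\ell\notin J$, define the $q^m\times q^m$ matrix
$$M_{\nu_1\dots\nu_\ell}=\big(\varphi_{\nu_1}\cdots\varphi_{\nu_\ell}\,g_{J\cup\{i_1,\dots,i_\ell\}}\big)(\omega_J).$$
For all other indices put $M_\nu=0$. The array $M$ is symmetric. It is square summable, as one sees by expanding $g_I$ in matrix units and using Bessel's inequality.

Let $\mathcal P$ be a family, possibly empty, of disjoint nonempty subsets of $\{1,\dots,\ell\}$. Let $R(\mathcal P)$ be the set of positions that it does not cover. Contract the indices in each block of $\mathcal P$ against a unit vector of the corresponding $\ell^2$ space. Then divide the positions of $R(\mathcal P)$ between rows and columns, to obtain a block matrix. Let $\|U\|_{m,\mathcal P}$ be the supremum of its operator norm over all these choices, over $J$, and essentially over $\omega_J$.

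**Theorem 3.5.** *Let $U$ be degenerate of order $d$, with local dimension $q<\infty$. For $u\ge1$,*
$$\mathbb P\Big(|U|>K_d\sum_{m=0}^d\sum_{\mathcal P}u^{m+|\mathcal P|/2}\,(1+m\log q)^{|R(\mathcal P)|/2}\,\|U\|_{m,\mathcal P}\Big)\le e^{-u}.\tag{3.7}$$
*For a statistic (2.1) with local dimension $q$, the same bound holds for $|H-\mathbb EH|$, with the thresholds of its Hoeffding components added.*

When $q=1$, a term with $R(\mathcal P)\ne\emptyset$ is dominated by the term in which $R(\mathcal P)$ is an additional block. The remaining terms give Adamczak's inequality for bounded kernels.

The proof compares $U$ with classical Gaussian matrices. Let $z_{i,a}$ be independent standard complex Gaussian variables. Put $\zeta_{i,a,+}=z_{i,a}$, $\zeta_{i,a,-}=\bar z_{i,a}$, and
$$G_J(\omega_J)=\frac1{\ell!}\sum_\nu M_\nu\,\zeta_{\nu_1}\cdots\zeta_{\nu_\ell}.$$
Expectation over the Gaussian variables is written $\mathbf E$.

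**Lemma 3.6.** *For every integer $k\ge1$, with $p=2k+1$,*
$$\Big\|\sum_{s+t=d-m}W_{s,t,m}\Big\|_{(k)}\le e\binom km\max_{|J|=m}\ \operatorname*{ess\,sup}_{\omega_J}\big(\mathbf E\|G_J(\omega_J)\|^p\big)^{1/p}.$$

*Proof.* Embed $\mathcal K_i$ isometrically into the Gaussian $L^2$ space by $\Omega_i\mapsto1$ and $e_{i,a}\mapsto z_{i,a}$. Multiplication by $z_{i,a}$ compresses to the operator that sends $\Omega_i$ to $e_{i,a}$ and vanishes on $Q_i\mathcal K_i$. Multiplication by $\bar z_{i,a}$ compresses to its adjoint.

Let $\Psi,\Phi$ be unit vectors in the range of $\Pi_k$. Apply the embedding to $Q_J\Psi$ and $Q_J\Phi$ at all sites outside $J$. For each $\omega_J$, this gives Hilbert space valued Gaussian polynomials $\Psi^J$ and $\Phi^J$ of degree at most $k$. By independence between sites,
$$\Big\langle\Psi,\sum_{s+t=d-m}W_{s,t,m}\Phi\Big\rangle=\sum_{|J|=m}\int\mathbf E\langle\Psi^J,G_J\Phi^J\rangle\,d\mu_J .$$

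For fixed $\omega_J$, apply Hölder's inequality with exponents $p,p',p'$, where $p'=2+1/k$. Gaussian hypercontractivity extends to Hilbert space values by Minkowski's inequality. It gives
$$\|\Psi^J\|_{p'}\le(1+1/k)^{k/2}\|\Psi^J\|_2\le\sqrt e\,\|\Psi^J\|_2,$$
and the same bound for $\Phi^J$. Conclude by the Cauchy–Schwarz inequality in $(J,\omega_J)$, using $\sum_{|J|=m}\|Q_J\Psi\|^2\le\binom km$. □

We use two known inequalities. In both, the arrays $\gamma^1,\gamma^2,\dots$ and $\gamma^F$ are independent, with independent standard real normal entries.

*(Adamczak–Latała–Meller [2, Theorem 2.1])* For a finite array $(M_\nu)$ of order $\ell$ in a normed space, and $p\ge1$,
$$\Big(\mathbf E\Big\|\sum_\nu M_\nu\gamma^1_{\nu_1}\cdots\gamma^\ell_{\nu_\ell}\Big\|^p\Big)^{1/p}\le K_\ell\sum_{\mathcal P,\mathcal P'}p^{|\mathcal P|/2}\sup_x\mathbf E\Big\|\sum_\nu M_\nu\prod_{F\in\mathcal P}x^F_{\nu_F}\prod_{F\in\mathcal P'}\gamma^F_{\nu_F}\Big\|.\tag{3.8}$$
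Here $\mathcal P$ and $\mathcal P'$ together form a partition of $\{1,\dots,\ell\}$, and the $x^F$ are unit vectors.

*(Iterated noncommutative Khintchine inequality [23, §9.8])* For matrices $N_{j_1\dots j_s}$ and the Schatten norm of order $r\ge2$,
$$\mathbf E\Big\|\sum_jN_j\gamma^1_{j_1}\cdots\gamma^s_{j_s}\Big\|_{S_r}\le(Kr)^{s/2}\max_{\widetilde N}\|\widetilde N\|_{S_r}.\tag{3.9}$$
The maximum is over the block matrices obtained by dividing the $s$ indices between rows and columns.

*Proof.* **[Theorem 3.5]** The pair $(z,\bar z)$ is a unitary image of two independent real normal variables. A unitary change of basis in each index leaves our norms unchanged. So we may regard $G_J$ as a chaos in real normal variables, with symmetric coefficients that vanish on the diagonals. Decoupling [9, Theorem 3.1.1] bounds its $L^p$ norm by $K_d$ times the left side of (3.8). We apply (3.8) to finite partial sums and pass to the limit.

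To estimate the right side of (3.8), use (3.9) with $r=2(1+m\log q)$ and $s=|\mathcal P'|\le|R(\mathcal P)|$. Every block matrix $\widetilde N$ that occurs has operator norm at most $\|U\|_{m,\mathcal P}$. All of them have the same Hilbert–Schmidt norm, and one of them has only $q^m$ columns. Therefore
$$\|\widetilde N\|_{S_r}^r\le\|\widetilde N\|^{r-2}\|\widetilde N\|_{S_2}^2\le q^m\|U\|_{m,\mathcal P}^r .$$
Since $q^{m/r}\le\sqrt e$, Lemma 3.6 gives, for every $k\geq1$,
$$\|U\|_{(k)}\le K_d\sum_{m,\mathcal P}k^{m+|\mathcal P|/2}(1+m\log q)^{|R(\mathcal P)|/2}\|U\|_{m,\mathcal P}.$$
Both assertions now follow from Lemma 2.1(i) and the triangle inequality for $\|\cdot\|_{(k)}$. □

For $d=2$, the case $m=1$ contributes $B_*u^{3/2}+\bar B\,u\sqrt{1+\log q}$ to (3.7), where
$$B_*=\sup\Big\|\sum_\nu x_\nu M_\nu\Big\|,\qquad\bar B^2=\sup\Big\|\sum_\nu M_\nu^*M_\nu\Big\|.$$
Classically $B_*=\bar B=\sqrt2B$. In general, $B$ cannot be replaced by $B_*$ in (3.1), whatever the universal constants.

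To see this, take $n$ sites $i$, each carrying a Bernoulli variable $\eta_i$ of mean $1/n$ and a maximally mixed $q$-dimensional system. Take $n$ further sites $j$, each carrying a classical symmetric matrix $\Xi_j$ with zero diagonal and independent uniform entries $\pm q^{-1/2}$ above it. Let $g_{ij}=n^{-1/2}\eta_i\Xi_j$ act on the system at $i$, and let the other kernels vanish. Then $C\le1$, while $A$, $D$ and $B_*$ tend to zero as $n\to\infty$ and then $q\to\infty$. The modified inequality would make the limit of $U$ sub-Gaussian. But by Wigner's theorem this limit is compound Poisson with semicircular jumps.

## 4. The Hamiltonian framework

We return to (2.1), with no degeneracy assumption. Put
$$\sigma^2=\mathbb E(H-\mathbb EH)^2,\qquad L=\max_i\sum_{I\ni i}\|h_I\|,$$
and assume $L>0$. The number of terms meeting a site is unrestricted, and so are the local dimensions.

**Theorem 4.1.** *Let $b=6\cdot10^4\,d^4L$. The cumulants of $H$ satisfy*
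$$|\kappa_r|\le\frac{r!}2\,\sigma^2b^{r-2},\qquad r\ge3.\tag{4.1}$$
*Consequently, for every $u>0$,*
$$\mathbb P\big(H-\mathbb EH>\sigma\sqrt{2u}+bu\big)\le e^{-u}.\tag{4.2}$$
*If $\sigma>0$ and $\gamma$ is standard normal, then*
$$\sup_x\big|\mathbb P(H-\mathbb EH\le\sigma x)-\mathbb P(\gamma\le x)\big|\le K\,d^4L/\sigma.\tag{4.3}$$

Since $\sigma^2\le nL^2$ and $\|H-\mathbb EH\|\le2nL$, inequality (4.2) contains the Hoeffding type bounds for product states, up to constants depending on $d$. The order $L/\sigma$ in (4.3) is attained by coin tossing. The Berry–Esseen theorem in [8] allows correlated states, but it requires a lattice and has logarithmic factors.

**Lemma 4.2.** *For every integer $k\ge1$, $\|H-\mathbb EH\|_{(k)}\le2\sigma\sqrt{dk}+26\,dLk$.*

*Proof.* Centering each $h_I$ at most doubles $L$. So we assume $\mathbb Eh_I=0$ and prove the bound with $13$ in place of $26$. We have
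$$h_I=h_IP_I+P_Ih_I+(1-P_I)h_I(1-P_I).$$
Since $1-P_I\le\sum_{i\in I}Q_i$, the sum over $I$ of the last terms lies between $-L\mathcal N$ and $L\mathcal N$.

For $1\le m\le d$, let $c_{I,m}$ be $h_IP_I$ followed by the projection onto vectors with exactly $m$ excited sites in $I$. Put $X_m=\sum_Ic_{I,m}$ and $\sigma_m=\|X_m\Omega\|$. Then $X_m$ raises the level by $m$, and
$$\sum_Ih_IP_I=\sum_mX_m,\qquad\sum_m\sigma_m^2=\sigma^2.$$

The commutator $Y=[c_{I,m}^*,c_{J,m}]$ vanishes unless $I$ meets $J$. It acts on $I\cup J$ and preserves the level, so it commutes with $P_{I\cup J}$. Hence
$$Y-\mathbb EY=(1-P_{I\cup J})(Y-\mathbb EY)(1-P_{I\cup J}),$$
and this operator has norm at most $4\|h_I\|\|h_J\|$. The expectations $\mathbb EY$ add up to $\sigma_m^2$. For a unit vector $\Phi$ of level $l\le k$, it follows that
$$\|X_m\Phi\|^2-\|X_m^*\Phi\|^2\le\sigma_m^2+4\sum_{I\cap J\ne\emptyset}\|h_I\|\|h_J\|\sum_{i\in I\cup J}\|Q_i\Phi\|^2\le\sigma_m^2+8dL^2k .$$

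The norm of $X_m^*$ on level $l$ equals that of $X_m$ on level $l-m$. Iterating as in Lemma 3.4, we get
$$\|X_m\|_{(k)}\le\sqrt{k/m}\,\big(\sigma_m+L\sqrt{8dk}\big).$$
Summing over $m$ gives $\|H\|_{(k)}\le Lk+2\sigma\sqrt{dk}+4\sqrt8\,dLk$. □

**Lemma 4.3.** *The function $\mathbb Ee^{zH}$ has no zero in the disc $|z|\le1/(16dL)$.*

*Proof.* We may omit the constant term of $H$. For a family $\mathcal G$ of sets, let $a(\mathcal G)$ be the sum of the terms in the series for $\mathbb Ee^{zH}$ that use exactly the $h_I$ with $I\in\mathcal G$. Then
$$|a(\mathcal G)|\le\prod_{I\in\mathcal G}\big(e^{|z|\|h_I\|}-1\big).$$
Operators on disjoint sets of sites commute, and their expectations factor. So $a$ is multiplicative over the connected components of $\mathcal G$. With $Z_S=\mathbb E\exp(z\sum_{I\subset S}h_I)$ and $i\in S$, we obtain
$$Z_S=Z_{S\setminus\{i\}}+\sum_{\mathcal G}a(\mathcal G)Z_{S\setminus\bigcup\mathcal G},\tag{4.4}$$
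where $\mathcal G$ runs over the connected families with $i\in\bigcup\mathcal G\subset S$.

Put $x_I=e(e^{|z|\|h_I\|}-1)$, so that $\sum_{I\ni i}x_I\le1/(5d)$. Let $y_s$ be the maximum over $i$ of $1+\sum_{\mathcal G}\prod_{I\in\mathcal G}x_I$, where the sum is over connected families that cover $i$ and have at most $s$ members. Remove the members containing $i$, and attach each remaining component to a site of a removed member. This shows that
$$y_s\le\max_i\prod_{I\ni i}(1+x_Iy_{s-1}^d).$$
Since $y_0=1$, induction gives $y_s\le e^{1/(3d)}$ for all $s$.

We now show by induction on $|S|$ that $|Z_S|\ge e^{-1/d}|Z_{S\setminus\{i\}}|>0$. The induction hypothesis gives $|Z_{S\setminus\bigcup\mathcal G}|\le e^{|\mathcal G|}|Z_{S\setminus\{i\}}|$. By (4.4),
$$|Z_S/Z_{S\setminus\{i\}}|\ge2-e^{1/(3d)}\ge e^{-1/d}.\qquad\square$$

*Proof.* **[Theorem 4.1]** Assume $\mathbb EH=0$ and put $R=1/(300d^2L)$. Lemmas 2.1(i) and 4.2, together with $r^r\le e^rr!$, give for real $|\lambda|\le R$
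$$\frac{|\lambda|^r|\mathbb EH^{r+2}|}{r!}\le\sigma^2\Big(\frac{(4\sqrt e\,d\sigma|\lambda|)^r}{\sqrt{r!}}+2^{-r}\Big).$$
By the Cauchy–Schwarz inequality, $\sum_rx^r/\sqrt{r!}\le\sqrt2\,e^{x^2}$. Hence
$$\mathbb Ee^{\lambda H}\le1+2\lambda^2\sigma^2e^{44d^2\sigma^2\lambda^2}\le e^{46d^2\sigma^2\lambda^2}.$$

By Lemma 4.3, $F(z)=\log\mathbb Ee^{zH}$ is analytic on $|z|\le R$, with $F(0)=0$. On this disc,
$$\operatorname{Re}F(z)\le F(\operatorname{Re}z)\le46d^2\sigma^2R^2.$$
Carathéodory's inequality for Taylor coefficients yields $|\kappa_r|/r!\le92d^2\sigma^2R^{2-r}$. This implies (4.1).

Summing the series gives $F(\lambda)\le\sigma^2\lambda^2/(2(1-b\lambda))$ for $0<\lambda<1/b$. The usual Chernoff bound then gives (4.2). Similarly, for $|t|\le\sigma/(4b)$,
$$\Big|F(it/\sigma)+\frac{t^2}2\Big|\le\frac{2b|t|^3}{3\sigma}\le\frac{t^2}6 .$$
Esseen's smoothing inequality gives (4.3). □

## 5. Testing a quantum state

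Let $\tau$ be a known density matrix on $\mathbb C^q$, $q\ge2$. Given $n$ copies of an unknown state $\rho$, we wish to distinguish $\rho=\tau$ from $\frac12\|\rho-\tau\|_{S_1}\ge\varepsilon$. Joint measurements on all the copies are allowed.

For a fixed error probability, order $q/\varepsilon^2$ copies suffice [5], and this many are needed in the worst case [22]. Repetition achieves error $e^{-u}$ with order $qu/\varepsilon^2$ copies.

**Theorem 5.1.** *Let $u\ge1$ and $0<\varepsilon\le1$. For every $\tau$, there is a test with both error probabilities at most $e^{-u}$, provided that*
$$n\ge K\Big(\frac{q\sqrt u+u}{\varepsilon^2}+\frac{u\sqrt q}{\varepsilon}\Big).\tag{5.1}$$
*If $\tau$ is maximally mixed and $\varepsilon\le1/3$, every such test needs $n\ge(q\sqrt u+u)/(K\varepsilon^2)$. The two bounds have the same order when $u\le q/\varepsilon^2$ or $\varepsilon\le q^{-1/2}$.*

*Proof.* We use a variant of the $\chi^2$ observable of [5]. Work in an eigenbasis of $\tau$, with matrix units $E_{ab}$. Put
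$$w_a=\tau_{aa}+1/q,\qquad\Sigma=\operatorname{diag}(w_a),\qquad c_{ab}=\frac1{w_a+w_b}\le\frac q2 .$$
We measure $H=\sum_{i<j}h_{ij}$, where
$$h=\sum_{a,b}c_{ab}(E_{ab}-\tau_{ba})\otimes(E_{ba}-\tau_{ab}).$$

Let $\Delta=\rho-\tau$ and $\chi^2=\sum c_{ab}|\Delta_{ab}|^2$. For every unitary $O$ we have $\sum(w_a+w_b)|O_{ab}|^2=4$. The Cauchy–Schwarz inequality then gives $\|\Delta\|_{S_1}\le2\chi$.

Put $\theta=\max(\chi,\varepsilon)$ and $\lambda=1+\sqrt{2q}\,\theta$. Since $1/(w_aw_b)\le2qc_{ab}$, we have $\|\Sigma^{-1/2}\Delta\Sigma^{-1/2}\|_{S_2}\le\sqrt{2q}\,\chi$. Therefore
$$\rho\le\lambda\Sigma.\tag{5.2}$$

With $X_{ab}=E_{ab}-\rho_{ba}$, the Hoeffding decomposition in the state $\rho^{\otimes n}$ is
$$H=\binom n2\chi^2+(n-1)\sum_iY_i+\sum_{i<j}g_{ij},$$
where $Y=\sum c_{ab}\Delta_{ab}X_{ab}$ and $g=\sum c_{ab}X_{ab}\otimes X_{ba}$. We bound each part in $\|\cdot\|_{(k)}$, with $k=2\lfloor u\rfloor$.

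*The linear part.* We have $\|Y\|\le\sqrt{2q}\,\chi\le\lambda$, and (5.2) gives $\mathbb EY^2\le\lambda\chi^2$. Lemmas 3.3 and 3.4, with $d=1$, yield
$$\Big\|\sum_iY_i\Big\|_{(k)}\le K\big(\theta\sqrt{n\lambda u}+\lambda u\big).$$

*The quadratic part, $m=0$ and $m=2$.* Before centering, $g$ is a weighted swap of norm at most $q/2$. Thus $A\le2q$ and $C\le2nq$.

For $x\perp\rho^{1/2}$, the matrix elements $\langle x,X_{ba}\rho^{1/2}\rangle$ are the entries $\xi_{ab}$ of $\xi=\rho^{1/2}x^*$. By (5.2),
$$\sum c_{ab}|\xi_{ab}|^2\le\|\Sigma^{-1/2}\xi\|_{S_2}^2\le\lambda\|x\|_{S_2}^2 .$$
The same bound holds for the adjoint matrix elements. The Cauchy–Schwarz inequality gives $D\le n\lambda$. By Lemmas 3.3 and 3.4, these terms contribute at most $K(nq\sqrt u+n\lambda u+qu^2)$.

*The quadratic part, $m=1$.* Let $x$ be a standard complex Gaussian $q\times q$ matrix, projected orthogonally to $\rho^{1/2}$. The matrix $G_{\{i\}}$ has the law of $\sqrt{n-1}\,(N+N^*)$ after subtracting its $\rho$-mean, where
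$$N=\big(c_{ab}(\rho^{1/2}x^*)_{ab}\big)_{a,b}=\int_0^\infty e^{-s\Sigma}\rho^{1/2}x^*e^{-s\Sigma}\,ds .$$
We have $\int_0^\infty\Sigma e^{-2s\Sigma}ds=1/2$ and $\int_0^\infty e^{-2s\Sigma}ds\le q/2$. With (5.2) and the Cauchy–Schwarz inequality, these give $\|N\|\le\frac12\sqrt{q\lambda}\,\|x\|$ in operator norm.

Jensen's inequality and the standard bound for Gaussian matrices give $(\mathbf E\|x\|^p)^{1/p}\le K(\sqrt q+\sqrt p)$. By Lemma 3.6, this part contributes at most $Ku\sqrt{nq\lambda}\,(\sqrt q+\sqrt u)$.

*The test.* Put
$$\eta_1=\frac{q\sqrt u}{n\varepsilon^2},\qquad\eta_2=\frac{\lambda u}{n\theta^2}\le\frac un\Big(\frac1{\varepsilon^2}+\frac{\sqrt{2q}}\varepsilon\Big).$$
Using $\sqrt q\,\theta\le\lambda$ and $\theta\ge\varepsilon\ge\varepsilon^2$, we can add the three estimates to get
$$\frac{\|H-\mathbb EH\|_{(k)}}{n^2\theta^2}\le K\big(\eta_1+\eta_1\sqrt{\eta_2}+\sqrt{\eta_2}+\eta_2^2\big).$$
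Under (5.1) with a large enough constant, Lemma 2.1(i) shows that $|H/\binom n2-\chi^2|\le\theta^2/3$ with probability at least $1-e^{-u}$. We have $\chi=0$ under the hypothesis and $\chi\ge\varepsilon$ under the alternative. It suffices to reject when $H/\binom n2>\varepsilon^2/2$.

*The lower bound.* This is the second moment method; compare [21, 22]. Let $Z$ be diagonal, with $\lfloor q/2\rfloor$ entries equal to $1$, as many equal to $-1$, and a zero if $q$ is odd. For a Haar unitary $O$, the state $\rho_O=(1+3\varepsilon OZO^*)/q$ belongs to the alternative. Let $\bar\rho$ be the average of $\rho_O^{\otimes n}$.

If $0\le T\le1$ is the rejection operator of a test, then $\operatorname{tr}T^2\le q^ne^{-u}$ and $\operatorname{tr}T\bar\rho\ge1-e^{-u}$. With $\psi(O)=\operatorname{tr}(OZO^*Z)$, the Cauchy–Schwarz inequality gives
$$e^u(1-e^{-u})^2\le q^n\operatorname{tr}\bar\rho^{\,2}=\int\big(1+9\varepsilon^2\psi/q\big)^n\,dO\le\int e^{9n\varepsilon^2\psi/q}\,dO .$$
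The function $\psi$ has mean zero, is bounded by $q$, and is $2\sqrt q$-Lipschitz for the Hilbert–Schmidt distance. A centered $1$-Lipschitz function on the unitary group is sub-Gaussian with variance parameter $K/q$ [19, Chapter 5]. So the logarithm of the right side is at most $K\min(n\varepsilon^2,n^2\varepsilon^4/q^2)$. The logarithm of the left side is at least $0.08u$, and the lower bound follows. □

## 6. Concluding Remarks

Theorem 4.1 also applies to some entangled states. Suppose a state is prepared from a product state by $t$ layers of disjoint two-site unitaries. Conjugating $H$ by these unitaries multiplies $d$ and $L$ by at most $2^t$ and preserves the variance.

Three points are left open. The constant $K_d$ in Theorem 3.5 comes from (3.8) and is not explicit. We do not know the best power of $d$ in Theorem 4.1. Finally, the two bounds of Theorem 5.1 need not match when both $u>q/\varepsilon^2$ and $\varepsilon>q^{-1/2}$.

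## References

[1] R. Adamczak. Moment inequalities for U-statistics. *Ann. Probab.*, 34:2288–2314, 2006.

[2] R. Adamczak, R. Latała, and R. Meller. Moments of Gaussian chaoses in Banach spaces. *Electron. J. Probab.*, 26, 2021.

[3] A. Anshu. Concentration bounds for quantum states with finite correlation length on quantum spin lattice systems. *New J. Phys.*, 18, 2016.

[4] A. Anshu and T. Metger. Concentration bounds for quantum states and limitations on the QAOA from polynomial approximations. *Quantum*, 7, 2023.

[5] C. Bădescu, R. O'Donnell, and J. Wright. Quantum state certification. In *Proc. 51st ACM STOC*, 2019.

[6] B. Beauzamy and J. Dégot. Differential identities. *Trans. Amer. Math. Soc.*, 347, 1995.

[7] F. A. Berezin. Covariant and contravariant symbols of operators. *Math. USSR Izv.*, 6, 1972.

[8] F. G. S. L. Brandão and M. Cramer. Equivalence of statistical mechanical ensembles for non-critical quantum systems. arXiv:1502.03263, 2015.

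[9] V. de la Peña and E. Giné. *Decoupling: From Dependence to Independence.* Springer, 1999.

[10] G. De Palma and C. Rouzé. Quantum concentration inequalities. *Ann. Henri Poincaré*, 23, 2022.

[11] E. Giné, R. Latała, and J. Zinn. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*. Birkhäuser, 2000.

[12] J. Glimm and A. Jaffe. Quantum field theory models. In *Statistical Mechanics and Quantum Field Theory (Les Houches 1970)*. Gordon and Breach, 1971.

[13] M. Guţă and C. Butucea. Quantum U-statistics. *J. Math. Phys.*, 51, 2010.

[14] C. Houdré and P. Reynaud-Bouret. Exponential inequalities, with constants, for U-statistics of order two. In *Stochastic Inequalities and Applications*. Birkhäuser, 2003.

[15] R. Kotecký and D. Preiss. Cluster expansion for abstract polymer models. *Comm. Math. Phys.*, 103, 1986.

[16] T. Kuwahara. Connecting the probability distributions of different operators and generalization of the Chernoff–Hoeffding inequality. *J. Stat. Mech.*, 2016.

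[17] T. Kuwahara and K. Saito. Gaussian concentration bound and ensemble equivalence in generic quantum many-body systems including long-range interactions. *Ann. Physics*, 421, 2020.

[18] R. Latała. Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.*, 34:2315–2331, 2006.

[19] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.

[20] S. Minsker and X. Wei. Moment inequalities for matrix-valued U-statistics of order 2. *Electron. J. Probab.*, 24, 2019.

[21] R. O'Donnell and C. Wadhwa. Instance-optimal quantum state certification with entangled measurements. Preprint, 2025.

[22] R. O'Donnell and J. Wright. Quantum spectrum testing. In *Proc. 47th ACM STOC*, 2015.

[23] G. Pisier. *Introduction to Operator Space Theory.* Cambridge University Press, 2003.

[24] D. S. Wild and Á. M. Alhambra. Classical simulation of short-time quantum dynamics. *PRX Quantum*, 4, 2023.
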